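# Free Exploration in Sequential Channel Access: How Deep Does Optimal Stopping Look?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sequential sensing, probing and accessing (*s*-SPA), every channel that the user passes over yields a statistical sample. We ask how much exploration a user receives in this way while only maximizing throughput. We consider $N$ Rayleigh channels with idle probabilities bounded away from one, mean SNRs in a fixed range of ratio $r>1$, and normalized sensing cost $0<\beta<1/N$. As $N\to\infty$, the worst-case probability that the optimal strategy senses its last channel is $e^{-(1+o(1))D}$, where**

$$D=(1+\ln r)\ln N+\ln\ln N\sum_{k=1}^{N-1}\frac{\beta\ln(N-k)}{1-k\beta}.$$

**The same exponent governs learning. Consider the myopic policy with ties broken by channel index, or IE-OSP with fixed parameters and maximal initial estimates. The least $G\ge1$ such that the regret is at most $\sqrt{GL}$, for all instances and horizons $L$, satisfies $\ln G=(1+o(1))D+O(\ln N)$. Thus $G$ is always at most quasi-polynomial in $N$, and it is polynomial exactly when $\beta N\ln\ln N=O(1)$.**

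***Index Terms*—Opportunistic spectrum access, optimal stopping, myopic learning, free exploration, regret.**

## I. Introduction

A user who searches channels one at a time faces two kinds of uncertainty. The current channel states are unknown within a slot, and the channel statistics must be learned across slots. Yang *et al.* [1] formulated this as a double exploration vs. exploitation problem. They argued that myopic exploitation within a slot conflicts with learning, and proposed IE-OSP, which applies optimal stopping to upper confidence bounds of a fixed level.

The first kind of exploration, however, also supplies the second. A user who skips a mediocre channel in the hope of a better one samples the next channel at no extra cost. The convergence proof in [1] uses this effect in its weakest form: the last channel is sensed whenever all earlier ones are busy. That event can be exponentially unlikely in $N$. If it were the main way to reach the end of the order, a good channel misplaced there would stay hidden for an exponentially long time.

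We therefore ask how often optimal stopping actually reaches its last channel, and whether this is often enough to learn. We work in the setting of the abstract, in which all channels fit into one slot. There are two contributions.

First, we determine the worst-case probability of reaching the last channel, with the sharp constant in the exponent (Theorem 1). When sensing is cheap, it is $N^{-(1+\ln r)+o(1)}$. As the sensing time grows to fill the slot, it falls to $\exp(-(\frac12+o(1))\ln^2N\ln\ln N)$. It is never exponentially small.

Second, we show that this probability determines the worst-case regret of both policies in [1], up to polynomial factors and the $o(1)$ in the exponent. Both have regret at most $N^{3/2}e^{(1/2+o(1))D}\sqrt L$ at every horizon $L$ (Theorem 2). Both can also leave a valuable channel unused for about $e^{D}$ slots (Theorem 3). In particular, optimism at a fixed confidence level does not move the boundary between polynomial and superpolynomial regret coefficients.

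Section II reviews earlier work and Section III gives the model. Section IV analyzes the sensing depth, and Section V the regret. Section VI evaluates the exponent, and Section VII concludes.

## II. Related Work

### A. Optimal Stopping With Known Statistics

Sabharwal *et al.* [2] derived stopping rules for Rayleigh channels, and Jiang *et al.* [3] optimized the sensing order. Hill and Hordijk [4] identified families of distributions with a simple optimal order of observation. Our Lemma 2 is an interchange argument of that kind. Kennedy and Kertz [5] studied the asymptotics of optimal stopping for i.i.d. rewards. Kühne and Rüschendorf [6] developed Poisson approximations that also allow discounts and observation costs.

These studies concern the value, the order, or the typical stopping time. We need the extreme tail of the stopping time, uniformly over heterogeneous channels, and for thresholds computed from partly wrong statistics.

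### B. Learning With and Without Deliberate Exploration

Gan *et al.* [7] obtained logarithmic regret for cost-aware sequential sensing. Agarwal *et al.* [8] gave an optimistic learner for monotone stochastic problems. Regret $\tilde O(\sqrt{NL})$ is now known for a broad class of these problems with bounded rewards [9], [10]. For a fixed order, Wang [11] obtained $\tilde O(\sqrt L)$ by adding bonuses for reaching each position.

Greedy learning can succeed when the environment explores on the learner's behalf, as with diverse contexts [12]. Slivkins *et al.* [13] characterized when it has sublinear regret on finite model classes. Banihashem *et al.* [14] showed that greedy and fixed-confidence rules can abandon the best arm after unlucky early samples. Our lower bounds start from that mechanism. Our upper bound uses the explore-or-exploit counting argument of Kearns and Singh [15].

In our setting no channel is abandoned forever, so the distinction between linear and sublinear regret does not settle the matter. The issue is how the recovery time grows with $N$.

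*Remark:* To our knowledge, neither the exponent $D$ nor a finite-horizon regret bound for the two policies of [1] was previously known.

## III. System Model and Problem Formulation

We use the model of [1]. In each slot, channel $i\in\{1,\dots,N\}$ is idle with probability $\theta_i$, and its SNR $q$ is exponential with mean $\gamma_i$. All these variables are independent. Sensing reveals whether a channel is idle. An idle channel is then probed, which reveals $q$. Accessing it at step $k$ ends the search and earns $c_k\ln(1+q)$, where $c_k=1-k\beta$. There is no recall. Throughout, $0<\beta<1/N$.

A *model* is any list of pairs $(\theta_i,\gamma_i)$. A channel with $\theta_i=0$ is *null*, and its $\gamma_i$ is irrelevant. Fix constants $0<\theta_{\max}<1$ and $0<\gamma_{\min}<\gamma_{\max}$, and put $r=\gamma_{\max}/\gamma_{\min}$. An *instance* is a model with all $\theta_i\le\theta_{\max}$ and all $\gamma_i\in[\gamma_{\min},\gamma_{\max}]$.

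A *strategy* consists of a sensing order and SNR thresholds. In each slot, both policies play an optimal strategy for a model $(\tilde\theta_i,\tilde\gamma_i)$, called the *belief*. Suppose channel $i$ has been sensed $n$ times and probed $\nu$ times. Let $\hat\theta_i=\nu/n$, and let $\hat\gamma_i$ be the average probed SNR. Empty averages are zero.

- The *myopic policy* uses $(\tilde\theta_i,\tilde\gamma_i)=(\hat\theta_i,\hat\gamma_i)$.
- *IE-OSP*, with fixed $\delta\in(0,1)$ and $q_{\max}\ge\gamma_{\max}$, uses

$$\tilde\theta_i=\min\Big\{1,\hat\theta_i+\sqrt{\tfrac{\ln(1/\delta)}{2n}}\Big\},\qquad \tilde\gamma_i=\min\Big\{q_{\max},\hat\gamma_i+q_{\max}\sqrt{\tfrac{\ln(1/\delta)}{2\nu}}\Big\}.$$

In IE-OSP, a bound with zero count takes its maximal value. This convention replaces the start-up phase in [1]. Ties go to the lexicographically smallest order; only Theorem 3(a) uses this rule.

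Let $V^*$ be the optimal expected reward of a slot. The *loss* of a strategy is $V^*$ minus its expected reward. The regret $\rho(L)$ is the expected total loss over $L$ slots. Define

$$b_k=\frac{\beta}{c_k},\quad B=\sum_{k=1}^{N-1}b_k,\quad S=\sum_{k=1}^{N-1}b_k\ln(N-k),\quad D=(1+\ln r)\ln N+S\ln\ln N.$$

All statements are for sufficiently large $N$. Constants $C$ and the terms $O(\cdot)$ and $o(1)$ may depend on $\theta_{\max},\gamma_{\min},\gamma_{\max},\delta,q_{\max}$. They are uniform in $\beta$, the instance and $L$. Since $D\ge\ln N$, polylogarithmic factors are $e^{o(D)}$.

With $m=N-k\ge1$, the product $mb_k=m\beta/(c_N+m\beta)$ is below one and increases with $m$. Chebyshev's sum inequality with weights $1/m$ gives $S/B\ge(\sum_m\frac{\ln m}m)/(\sum_m\frac1m)$. Hence

$$b_k<\frac1{N-k},\qquad B=O\Big(\frac S{\ln N}\Big). \tag{1}$$

## IV. Understanding the Sensing Depth in *s*-SPA

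### A. Optimal Strategy for a Given Model

Fix a model and an order, and index the channels by their steps. Let $Z_k=\ln(1+q)$ if channel $k$ is idle, and $Z_k=0$ otherwise. Backward induction [1, Sec. IV-A] gives

$$\Lambda_{N+1}=0,\qquad \Lambda_k=E\max\{c_kZ_k,\Lambda_{k+1}\}. \tag{2}$$

Put $x_k=\Lambda_{k+1}/c_k$ and $y_k=\Lambda_k/c_k$. The user accesses at step $k$ if $Z_k>x_k$, so the SNR threshold is $\Gamma_k=e^{x_k}-1$. Given that step $k$ is reached, access has probability $a_k=\theta_ke^{-\Gamma_k/\gamma_k}$. An *optimal strategy* uses these thresholds and an order maximizing $\Lambda_1$.

Let $\xi$ be a unit exponential variable and $M(z)=E\ln(1+z\xi)$. By memorylessness and the definition of $b_k$,

$$y_k-x_k=a_kM(\gamma_ke^{-x_k}),\qquad x_k=(1-b_k)y_{k+1}\quad(k<N). \tag{3}$$

The first identity also holds for $k=N$. Integration by parts gives $M(z)=E[z/(1+z\xi)]$. Thus $M(z)\le z$, and $M(z)\ge z/(1+z)$ by Jensen's inequality. Consequently

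$$\frac{e^{x_k}}{\gamma_k}(y_k-x_k)\le a_k\le\Big(1+\frac{e^{x_k}}{\gamma_k}\Big)(y_k-x_k). \tag{4}$$

If all mean SNRs are at most $\gamma'$, the expected largest SNR is at most $\gamma'(1+\ln N)$. Jensen's inequality then gives

$$E\max_kZ_k\le\ln\big(1+\gamma'(1+\ln N)\big),\qquad \Gamma_k\le\gamma'(1+\ln N). \tag{5}$$

### B. Depth Analysis

*Theorem 1:* On every instance and for every order, the thresholds given by (2) reach step $N$ with probability at least $e^{-(1+o(1))D}$. There is an instance on which every optimal strategy reaches step $N$ with probability at most $e^{-(1-o(1))D}$.

By (4), a channel can be accepted often only if it raises the thresholds before it. Thresholds have little room to rise, and only the sensing cost creates more room. The first lemma makes this precise. It allows some channels to have arbitrary parameters, as the learning analysis will require.

*Lemma 1:* Put $\theta_+=(1+\theta_{\max})/2$, $\gamma_-=\gamma_{\min}(1-1/\ln N)$ and $\gamma_+=\gamma_{\max}(1+1/\ln N)$. For any model and order, let $I$ be the set of steps $k<N$ with $\theta_k\le\theta_+$ and $\gamma_k\in[\gamma_-,\gamma_+]$. Then

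$$\prod_{k\in I}(1-a_k)\ge e^{-(1+o(1))D}.$$

*Proof:* Let $z_k=\Gamma_k/\gamma_k$, $h_k=\ln(N-k)+\ln\ln N$ and $h=h_0$. A step $k\in I$ with $z_k>h_k$ has $a_k\le1/((N-k)\ln N)$. Such steps contribute $O(1)$ in total to $-\sum\ln(1-a_k)$. Call the other steps of $I$ *active*.

Let $k$ be active and put $\sigma=1+1/\gamma_-$. By (4), $a_k\le(\sigma+z_k)(y_k-x_k)$. Since $a_k\le e^{-z_k}$ and $(\sigma+z)e^{-z}\le\sigma$, we also have $a_k^2\le\sigma(y_k-x_k)$. With $\kappa=\sigma+\sigma/(1-\theta_+)=O(1)$,

$$-\ln(1-a_k)\le a_k+\frac{a_k^2}{1-\theta_+}\le(\kappa+z_k)(y_k-x_k). \tag{6}$$

Moreover, $x_k\le X_0:=\ln(1+\gamma_+h)$. As $y_k=E\max\{Z_k,x_k\}$ is nondecreasing in $x_k$, we get $y_k\le X_0+\gamma_+e^{-X_0}\le X$, where $X:=X_0+1/h$. Define

$$W_k(x)=\int_0^{\min\{x,X\}}\Big(\kappa+\min\Big\{h_k,\frac{e^u-1}{\gamma_-}\Big\}\Big)du .$$

For active $k$, the integrand is at least $\kappa+z_k$ on $[x_k,y_k]$. The right side of (6) is therefore at most $W_k(y_k)-W_k(x_k)$. This difference is nonnegative for every $k<N$. Since $W_{k+1}\le W_k$, the active steps contribute at most

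$$\sum_{k=1}^{N-1}[W_k(y_k)-W_k(x_k)]\le W_1(X)+\sum_{k=1}^{N-2}[W_k(y_{k+1})-W_k(x_k)]. \tag{7}$$

Splitting the integral at $u=\ln(1+\gamma_-h)$ gives

$$W_1(X)\le\kappa X+h+h\ln\frac{\gamma_+}{\gamma_-}+1=(1+o(1))(1+\ln r)\ln N.$$

By (3), the set $[x_k,y_{k+1}]\cap[0,X]$ has length at most $b_kX$. By (1), the last sum in (7) is therefore at most

$$X\sum_kb_k(\kappa+h_k)=X\big(S+O(B\ln\ln N)\big)=(1+o(1))S\ln\ln N.$$

Adding the contributions proves the lemma. ∎

For the converse, we must control the optimal order and bound the thresholds from below. Put $\kappa_0=M'(2\gamma_{\max})>0$.

*Lemma 2:* In an optimal order, a channel $H$ does not immediately precede a channel $F$ in either of these cases:

(a) $H$ is null and $F$ is not;

(b) $0<\theta_H\le\theta_F$, $\gamma_H<\gamma_F\le2\gamma_{\max}$, $\theta_F\gamma_F\le1$, and $\kappa_0\ln(\gamma_F/\gamma_H)>2\theta_F\gamma_F/\gamma_H$.

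*Proof:* Each map $v\mapsto E\max\{c_kZ_k,v\}$ is strictly increasing on $[0,\infty)$. It thus suffices to show that putting $F$ first strictly increases the value at the first of the two steps.

Let the two weights be $c>c'$, and let $\Lambda$ be the value after both steps. Write

$$\psi_F(c,v)=E(cZ_F-v)^+,\qquad A_F(x)=\theta_Fe^{-(e^x-1)/\gamma_F},$$

and likewise for $H$. Put $f=\psi_F(c',\Lambda)$, $g=\psi_H(c',\Lambda)$, $x=\Lambda/c$ and $x'=\Lambda/c'$.

The orders $FH$ and $HF$ have values $\Lambda+g+\psi_F(c,\Lambda+g)$ and $\Lambda+f+\psi_H(c,\Lambda+f)$. Each $\psi(c,v)$ is convex in $v$ with slope $-A(v/c)$. The first value minus the second is therefore at least

$$\big\{[\psi_F(c,\Lambda)-f]-[\psi_H(c,\Lambda)-g]\big\}+\big\{fA_H(x+f/c)-gA_F(x)\big\}.$$

In case (a), the first brace is positive and the second is zero.

In case (b), $Z_F$ stochastically dominates $Z_H$, and $(cz-\Lambda)^+-(c'z-\Lambda)^+$ is nondecreasing in $z$. So the first brace is nonnegative. For the second, use $f=c'A_F(x')M(\gamma_Fe^{-x'})$ and its analogue for $g$:

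$$\frac{fA_H(x+f/c)}{gA_F(x)}=\frac{M(\gamma_Fe^{-x'})}{M(\gamma_He^{-x'})}\cdot\frac{A_F(x')/A_H(x')}{A_F(x)/A_H(x)}\cdot\frac{A_H(x+f/c)}{A_H(x)}.$$

For $z\le2\gamma_{\max}$ we have $zM'(z)/M(z)\ge M'(z)\ge\kappa_0$, so the first factor is at least $(\gamma_F/\gamma_H)^{\kappa_0}$. The second is at least one, because $A_F/A_H$ is increasing. Finally, $f/c\le\theta_F\gamma_Fe^{-x}\le1$, so the third factor satisfies

$$\exp\big(-e^x(e^{f/c}-1)/\gamma_H\big)\ge\exp(-2\theta_F\gamma_F/\gamma_H).$$

The product exceeds one by hypothesis. ∎

*Lemma 3:* Let $m=N-k\ge m_*:=\exp(\ln N/\ln\ln N)$ and $0<\gamma'\le\gamma_{\max}$. Suppose the $n=\lceil m/\ln N\rceil$ channels following step $k$ have idle probabilities at least $\ln^{-4}N$ and mean SNRs at least $\gamma'$. Then $\Gamma_k\ge(1-o(1))\gamma'\ln m$.

*Proof:* Put $z=\ln(n/\ln^5N)=(1-o(1))\ln m$ and $w=\gamma'z$. Each of the $n$ channels is idle with SNR above $w$ with probability at least $(\ln N)/n$. All of them fail this test with probability at most $1/N$. Accessing the first that passes shows, using (1), that

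$$x_k\ge(1-1/N)(1-nb_k)\ln(1+w)\ge(1-\epsilon)\ln(1+w),\qquad\epsilon=3/\ln N.$$

Hence $\Gamma_k\ge(1+w)^{1-\epsilon}-1\ge(1-\epsilon)w(1+w)^{-\epsilon}$. This is $(1-o(1))w$, since $w=O(\ln N)$. ∎

We now define the hard configuration, called the *staircase*. Let $J=\lfloor\ln\ln N\rfloor$ and $\omega=r^{1/J}$. Divide channels $1,\dots,N-1$ into $J$ groups whose sizes differ by at most one. Channels in group $j$ have

$$\theta^{(j)}=j/\ln N,\qquad\gamma^{(j)}=\gamma_{\min}\omega^{j-1}.$$

A belief about a staircase channel is *sharp* if both parameters have relative error at most $\ln^{-2}N$.

*Lemma 4:* Suppose a belief is sharp on the staircase, and regards channel $N$ as null or as having mean SNR at most $2\gamma_{\min}$. Suppose an optimal strategy for this belief puts channel $N$ last. Under the true parameters, it senses channel $N$ with probability at most $p_0=e^{-(1-o(1))D}$.

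*Proof:* Take sharp beliefs $F$ and $H$, with $F$ in a higher group. Then $\theta_H\le\theta_F\le2J/\ln N$ and $\sqrt\omega\le\gamma_F/\gamma_H\le2r$. Since $J/\ln N=o(1/J)$, Lemma 2(b) applies. The groups therefore occur in blocks, in the order $J,J-1,\dots,1$.

Let $j(k)$ be the group at step $k<N$, and put $U_k(x)=e^x/\gamma^{(j(k))}$. Compute $x_k,y_k,\Gamma_k$ from the belief. By (5), $\Gamma_k=O(\ln N)$. Sharpness thus makes the true access probability $a_k^{\rm true}$ equal to $1+o(1)$ times the believed one. Also, $y_k-x_k=o(1)$ by (3). So (4) gives

$$a_k^{\rm true}\ge(1-o(1))[U_k(y_k)-U_k(x_k)].$$

Since $x_{N-1}\le y_N\le2\gamma_{\min}$, the sum of these brackets over $k<N$ is

$$U_1(y_1)-O(1)+\sum_{k=1}^{N-2}[U_{k+1}(y_{k+1})-U_k(y_{k+1})]+\sum_{k=1}^{N-2}[U_k(y_{k+1})-U_k(x_k)]. \tag{8}$$

All terms in both sums are nonnegative.

If $N-k\ge m_*$, the channels used in Lemma 3 lie in group $j(k)$ or $j(k)-1$. As $\omega\to1$, that lemma yields

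$$U_k(x_k)\ge(1-o(1))\ln(N-k),\qquad x_k\ge(1-o(1))\ln\ln N. \tag{9}$$

In particular, $U_1(y_1)\ge(1-o(1))\ln N$.

At each of the $J-1$ block boundaries, $N-k\ge N/(2J)$ and $U_{k+1}=\omega U_k$. Since $\omega-1\ge(\ln r)/J$, the first sum in (8) is at least $(1-o(1))\ln r\ln N$.

By convexity and (3), the $k$th term of the second sum is at least $U_k(x_k)b_kx_k$. By (9) and (1), that sum is at least

$$(1-o(1))(S-B\ln m_*)\ln\ln N=(1-o(1))S\ln\ln N.$$

Thus $\sum_{k<N}a_k^{\rm true}\ge(1-o(1))D$. The lemma follows from $1-a\le e^{-a}$. ∎

We now prove Theorem 1. Its first assertion is Lemma 1 with $I=\{1,\dots,N-1\}$. For the second, take the staircase and add channel $N$ to group 1. By Lemma 2(b), every optimal order ends with a channel of group 1. Relabel it as $N$ and apply Lemma 4 with the true model as the belief. This proves Theorem 1. ∎

## V. Regret of the Myopic and IE-OSP Policies

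We give each channel two independent i.i.d. sequences: availabilities, revealed at its successive sensings, and SNRs, revealed at its successive probes. This has the same law as the original system, since the decision to sense a channel is independent of its current state.

### A. Upper Bound

*Theorem 2:* For both policies, every instance and every $L\ge1$,

$$\rho(L)\le N^{3/2}e^{(1/2+o(1))D}\sqrt L.$$

We measure the error of a belief by

$$e_i=|\tilde\theta_i-\theta_i|+\tilde\theta_i|\tilde\gamma_i-\gamma_i|,$$

and write $e_i(n)$ for its value after $n$ sensings of channel $i$.

*Lemma 5:* (a) For both policies and $n\ge1$, $E[e_i(n)^4]\le C/n^2$. (b) A strategy that is optimal for the belief has loss at most $C\sum_ie_i$.

*Proof:* (a) Both $\hat\theta_i-\theta_i$ and $\hat\theta_i(\hat\gamma_i-\gamma_i)$ are averages of $n$ centered i.i.d. variables with bounded fourth moments. This settles the myopic case. For IE-OSP, put $d=\sqrt{\ln(1/\delta)/(2n)}$. We have $\tilde\theta_i\le\hat\theta_i+d$, $|\tilde\gamma_i-\gamma_i|\le q_{\max}$ and $\nu=n\hat\theta_i$. So its error exceeds the myopic error by at most $(1+2q_{\max})d$.

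(b) Change the idle probability first and the mean SNR second. This couples the true and believed rates with $E|Z_i-\tilde Z_i|\le(1+\gamma_{\max})e_i$. By (2), $|\tilde\Lambda_1-\Lambda_1|\le C\sum e_i$ for every order.

For the chosen strategy, let $v_k$ be the true expected reward from step $k$ on. Then

$$v_k=E\max\{c_kZ_k,\tilde\Lambda_{k+1}\}-\Pr[c_kZ_k\le\tilde\Lambda_{k+1}]\,(\tilde\Lambda_{k+1}-v_{k+1}).$$

Induction gives $|v_1-\tilde\Lambda_1|\le C\sum e_i$. The claim follows because the chosen order maximizes $\tilde\Lambda_1$. ∎

We now prove Theorem 2. Fix $0<\alpha\le1/(N\ln^2N)$, and call channel $i$ *accurate* if $e_i\le\alpha$. Consider an accurate channel at a step $k<N$.

- If $\theta_i\le1/N$, its true access probability is at most $1/N$.
- Otherwise $\tilde\theta_i\ge1/(2N)$, so $|\tilde\gamma_i-\gamma_i|\le2/\ln^2N$. Its step then belongs to the set $I$ of Lemma 1, applied to the belief. Since $|\partial_\gamma e^{-\Gamma/\gamma}|\le1/\gamma$, its true and believed access probabilities differ by at most $C\alpha$.

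Whatever the other beliefs are, the first inaccurate channel in the order, if there is one, is therefore sensed with probability at least

$$p:=(1-C/N)^Ne^{-(1+o(1))D}=e^{-(1+o(1))D}.$$

By Lemma 5(a), the expected number of sensings of inaccurate channels, over all time, is at most

$$\sum_i\sum_{n\ge0}\Pr[e_i(n)>\alpha]\le N\Big(1+\sum_{n\ge1}\min\Big\{1,\frac C{n^2\alpha^4}\Big\}\Big)\le\frac{CN}{\alpha^2}.$$

Hence the expected number of slots that begin with an inaccurate channel is at most $CN/(p\alpha^2)$.

By (5), $V^*=O(\ln\ln N)$. For $0<s\le V^*$ we may thus take $\alpha=s/(N\ln^3N)$. By Lemma 5(b), a slot with loss above $s$ has an inaccurate channel. The expected number of such slots is at most $Q/s^2$, where $Q=CN^3\ln^6N/p$. Therefore

$$\rho(L)\le\int_0^\infty\min\{L,Q/s^2\}\,ds=2\sqrt{QL}.$$

This proves Theorem 2. ∎

### B. Lower Bounds

*Theorem 3:*

(a) There is an instance on which the myopic policy has $\rho(L)\ge L/N-\gamma_{\max}$ for all $L\le e^{(1-o(1))D}$.

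(b) If $\beta\ge N^{-2}$, there is an instance on which IE-OSP has $\rho(L)\ge N^{-C}L-C\ln N$ for all $L\le N^{-C}e^{(1-o(1))D}$.

Both instances add to a staircase one channel that has the best SNR but is rarely idle. We first bound the cost of overlooking it.

*Lemma 6:* Let $1<\omega'\le r$. Suppose $\gamma_i\le\gamma_{\max}/\omega'$ for $i<N$, while $\gamma_N=\gamma_{\max}$ and $\theta_N\ge N^{-(1-1/\omega')}\ln^2N$. Let $T_\nu$ be the slot of the $\nu$th probe of channel $N$. For either policy,

$$\rho(L)\ge\frac{2L}N\Pr[T_\nu>L]-\nu\gamma_{\max}.$$

*Proof:* Let $V^\circ$ be the optimal value without channel $N$, and put $\bar x=\ln(1+\gamma_{\max}(1+\ln N)/\omega')$. Insert channel $N$ before a strategy attaining $V^\circ$. By (5), delaying the others costs at most $\beta\bar x=O(\ln\ln N/N)$, and their value is at most $c_1\bar x$. With its best threshold, channel $N$ adds at least

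$$c_1\theta_Ne^{-(1+\ln N)/\omega'}M(\gamma_{\max}e^{-\bar x})=\Omega(\ln N/N).$$

So $V^*\ge V^\circ+2/N$.

Any strategy earns at most $V^\circ$ from the other channels, since deleting channel $N$ can only increase their weights and their chances of being reached. It earns at most $\gamma_{\max}\pi$ from channel $N$, where $\pi$ is the probability of probing that channel. Its loss is thus at least $2/N-\gamma_{\max}\pi$.

Sum this bound over slots $t\le\min\{L,T_\nu\}$ and take expectations. These slots contain at most $\nu$ probes of channel $N$, and later losses are nonnegative. ∎

Both parts of the theorem use the following event. Let $n_1=\lceil\ln^7N\rceil$. Let $\mathcal A$ be the event that, for every staircase channel and every $n\ge n_1$, both sample means after $n$ sensings have relative error at most $\frac12\ln^{-2}N$. The Chernoff bounds for Bernoulli and exponential variables give

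$$\Pr[\mathcal A^c]\le N\sum_{n\ge n_1}4e^{-n/(32\ln^5N)}=o(1).$$

On $\mathcal A$, for $n\ge n_1$, the IE-OSP bonuses are $o(\ln^{-2}N)$ relative to the parameters. So on $\mathcal A$, under either policy, a staircase channel is sharp once it has been sensed $n_1$ times.

*Proof of Theorem 3(a):* Take the staircase, with $\theta_N=\ln^{-8}N$ and $\gamma_N=\gamma_{\max}$. Lemma 6 applies with $\omega'=\omega$, because $1-1/\omega=\Omega(1/\ln\ln N)$.

Through slot $T_1$, the policy believes channel $N$ to be null. Lemma 2(a) and the tie-breaking rule put it last. Each of its sensings is therefore accompanied by a sensing of every other channel.

With probability $1-o(1)$, the event $\mathcal A$ holds and the first $n_1$ sensings of channel $N$ find it busy. In that case, its first probe can occur only in a slot where all other beliefs are sharp. Lemma 4 and a union bound give

$$\Pr[T_1\le L]\le o(1)+Lp_0.$$

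For $L\le1/(4p_0)$ this is at most $1/2$, and Lemma 6 finishes the proof. ∎

*Remark:* A polylogarithmic warm-up does not help. If the policy starts with $n_0\le\ln^cN$ observations of each channel, for a fixed $c$, the same proof applies with $\theta_N=\ln^{-c-8}N$. If also $n_0\ge n_1$, then on $\mathcal A$ no other channel is null, so the tie-breaking rule is irrelevant.

*Proof of Theorem 3(b):* Use the staircase built with $\sqrt r$ in place of $r$. Lemma 4 then holds with

$$p_0'=\exp\big(-(1-o(1))(D-\tfrac12\ln r\ln N)\big)$$

in place of $p_0$. Put $\eta=(1-r^{-1/2})/3$, $\theta_N=N^{-2\eta}$ and $\gamma_N=\gamma_{\max}$. Lemma 6 applies with $\omega'=\sqrt r$. Define

$$\lambda=\frac5\eta,\qquad\nu_0=\frac{4\ln N}{\ln\ln N},\qquad\ell=q_{\max}\sqrt{\frac{\ln(1/\delta)}{2\nu_0}},\qquad\nu_1=\lceil4\lambda^2\nu_0\rceil.$$

Note that $\ln(1/\ell)=(\frac12+o(1))\ln\ln N$.

*1) An event of polynomial probability.* Let $\mathcal E$ be the event that all of the following hold.

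- The event $\mathcal A$ holds, and every staircase channel has $\tilde\gamma_i\ge\ell$ after any number of probes.
- Channel $N$ is busy at its first $n_1$ sensings, and at more than $4n_1N^\eta$ consecutive sensings immediately after its $\nu_1$th probe.
- The first $\nu_1$ SNRs of channel $N$ are all at most $\ell/(2\lambda)$.

These three events are independent. The inequality $\tilde\gamma_i<\ell$ requires $\nu>\nu_0$ probes with average below $\ell$. For a given $\nu$, this has probability at most $(e\ell/\gamma_{\min})^\nu$, and the sum over $\nu>\nu_0$ is $N^{-2+o(1)}$. So the first event has probability $1-o(1)$. So does the second, because $n_1N^\eta\theta_N\to0$. The third has probability $N^{-8\lambda^2+o(1)}$. Hence $\Pr[\mathcal E]\ge N^{-C_1}$ with $C_1=8\lambda^2+1$.

Work on $\mathcal E$, in the slots after the $\nu_1$th probe of channel $N$ and up to its next probe. In these slots,

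$$\tilde\theta_N=O(\ln^{-7/2}N),\qquad \frac{\ell}{3\lambda}\le\tilde\gamma_N\le\frac{\ell}{\lambda}. \tag{10}$$

Every other channel has $\tilde\gamma_i\ge\ell$. It also has $\tilde\theta_i\ge\ln^{-4}N$, by the bonus before $n_1$ sensings and by sharpness afterwards.

*2) Fewer than $N^\eta$ channels follow channel $N$.* Suppose it is at step $k$ with $N-k\ge N^\eta$. Lemma 3, applied to the belief, gives $\Gamma_k\ge(1-o(1))\ell\eta\ln N$. Thus $x_k\ge1$. By (3) and (10),

$$\Lambda_k-\Lambda_{k+1}\le e^{-\Gamma_k/\tilde\gamma_N}\le N^{-5+o(1)}.$$

Moving channel $N$ to the end multiplies the weight of each follower by at least $1+\beta$. This gains at least $\beta\Lambda_{k+1}=\beta c_kx_k\ge\beta^2\ge N^{-4}$. The gain exceeds the contribution of channel $N$, contradicting optimality.

*3) No sharp channel immediately follows channel $N$.* For a sharp channel $F$, (10) gives $\tilde\theta_N\le\tilde\theta_F$ and $\tilde\gamma_F/\tilde\gamma_N\to\infty$. It also gives $\tilde\theta_F\tilde\gamma_F/\tilde\gamma_N=O(J/\sqrt{\ln N})\to0$. So Lemma 2(b) applies.

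*4) Counting.* Call a slot *clean* if channel $N$ is last, $\tilde\gamma_N\le2\gamma_{\min}$, and all other beliefs are sharp. We claim that, on $\mathcal E$, channel $N$ must be sensed in a clean slot before its probe number $\nu_1+1$.

Consider the more than $4n_1N^\eta$ slots between the two probes in which it is sensed and found busy. By step 2, each of them senses all but at most $N^\eta$ staircase channels. After the first $2n_1$ of them, at most $2N^\eta$ staircase channels therefore have fewer than $n_1$ sensings.

Each further such slot that is not clean senses a staircase channel that is not sharp. If channel $N$ is last, this is immediate. Otherwise its successor is sensed, and step 3 applies. A channel that is not sharp has fewer than $n_1$ sensings, so this happens at most $2n_1N^\eta$ times. Since $2n_1+2n_1N^\eta\le4n_1N^\eta$, the claim follows.

Whether a slot is clean is determined by the past. Lemma 4 therefore bounds the unconditional probability of sensing channel $N$ in a clean slot by time $L$ by $Lp_0'$. Thus

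$$\Pr[T_{\nu_1+1}>L]\ge N^{-C_1}-Lp_0'.$$

For $L\le N^{-C_1}/(2p_0')$, Lemma 6 gives $\rho(L)\ge N^{-C_1-1}L-(\nu_1+1)\gamma_{\max}$, as required. ∎

*Corollary 1:* For either policy, let $G$ be the least number $G\ge1$ such that $\rho(L)\le\sqrt{GL}$ for all instances and all $L$. Then

$$\ln G=(1+o(1))D+O(\ln N).$$

For the myopic policy, more precisely, $N^{-2}e^{(1-o(1))D}\le G\le N^3e^{(1+o(1))D}$. Along any sequence $\beta=\beta(N)\in(0,1/N)$, either policy has $G=N^{O(1)}$ if and only if $\beta N\ln\ln N=O(1)$.

*Proof:* The upper bounds are Theorem 2. For the lower bounds, take the largest $L$ allowed in Theorem 3. In part (a), $L\ge N^{1+\ln r-o(1)}$, so the additive term is negligible. In part (b), it is negligible if $L\ge N^{C+1}$. If instead $L<N^{C+1}$ or $\beta<N^{-2}$, then $D=O(\ln N)$ and $G\ge1$ suffices. The last assertion follows from

$$\beta\ln\big((N-1)!\big)\le S\le\frac{\beta N\ln N}{1-\beta N}.\qquad∎$$

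## VI. Performance Evaluations

### A. The Exponent in Four Regimes

The product $\beta N$ is the fraction of a slot needed to sense every channel. Table I evaluates $D$ analytically as this fraction grows. The first two rows use $S\sim\beta N\ln N$. The third uses $S\sim B\ln N$ and $B\to\ln\frac1{1-b}$. The last uses $b_k=1/(N-k+1)$.

**TABLE I: THE EXPONENT $D$**

| Sensing cost | Leading term of $D$ | Growth of $G$ |
|---|---|---|
| $\beta N\ln\ln N\to0$ | $(1+\ln r)\ln N$ | at most polynomial |
| $\beta N\ln\ln N\to b\in(0,\infty)$ | $(1+\ln r+b)\ln N$ | at most polynomial |
| $\beta N\to b\in(0,1)$ | $\ln\frac1{1-b}\,\ln N\ln\ln N$ | $N^{\Theta(\ln\ln N)}$ |
| $\beta=1/(N+1)$ | $\frac12\ln^2N\ln\ln N$ | $N^{\Theta(\ln N\ln\ln N)}$ |

In the last two rows, $\ln G\sim D$ for both policies. For the 15 dB range used in [1], the first row gives a worst-case reach probability of $N^{-4.45\ldots+o(1)}$. The leading term never depends on $\theta_{\max}$, although the all-busy bound $(1-\theta_{\max})^{N-1}$ does.

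### B. Discussion

*1) Source of the Delay:* The superpolynomial delay is a property of the two policies. By Lemma 5, $n$ sensings of each channel yield a strategy with expected loss $O(N/\sqrt n)$. Placing each channel first in turn therefore attains expected loss $\varepsilon\le1$ after $O(N^3/\varepsilon^2)$ slots, for every $\beta<1/N$.

*2) Scope:* Our results are worst-case and asymptotic, and the $o(1)$ terms decay slowly. They do not conflict with the simulations in [1], which average over random instances with few channels. They also do not cover the case in which some channels must be left out of the sensing order.

## VII. Conclusion

For Rayleigh channels with a fixed SNR range, idle probabilities bounded away from one, and $\beta N<1$, optimal stopping reaches every channel with probability at least $e^{-(1+o(1))D}$, and this exponent is sharp. The resulting free exploration gives both the myopic policy and fixed-confidence IE-OSP an $O(\sqrt L)$ regret bound. The best coefficient in that bound is polynomial in $N$ exactly when sensing all channels takes an $O(1/\ln\ln N)$ fraction of the slot.

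Two questions remain open: the exact power of $N$ in the polynomial regime, and the form of $D$ under other fading laws.
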